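# Rounding to an Inclusion-Maximal Complementary Solution of Row Sufficient Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Linear Complementarity Problems (LCPs) whose matrix is row sufficient but need not be column sufficient, so that the solution set may be nonconvex. We call a solution *maximal* if its support is not properly contained in the support of another solution. Assuming that a strictly feasible point exists, we prove that the weighted central path converges to a maximal solution for almost every weight vector, and that every maximal support arises from an open set of weights.

Our main result is a rounding procedure that takes $\mathcal O(n^3)$ arithmetic operations. For integral data and random weights, it returns a maximal solution with high probability from every point that approximates a suitable weighted center to polynomially many bits. The cost of reaching such a point is not bounded here.

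The limit theorem fails for column sufficient matrices. For row sufficient matrices, polynomial time rounding from the unweighted central path would solve all $P$-matrix LCPs in polynomial time, and finding a support of maximum cardinality is NP-hard.

**Key words:** *linear complementarity problems, row sufficient matrices, weighted central path, optimal partition, maximal complementarity, rounding procedure.*

**AMS Subject Classification:** 90C33

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, we consider the problem

$$(LCP)\qquad s=Mx+q,\quad x\ge0,\quad s\ge0,\quad xs=0,$$

where $xs$ is the coordinatewise product. The matrix $M$ is *column sufficient* if $u(Mu)\le0$ implies $u(Mu)=0$. It is *row sufficient* if $M^T$ is column sufficient, and *sufficient* if it has both properties. Cottle, Pang and Venkateswaran [5] introduced these classes and showed that column sufficiency is equivalent to convexity of the solution set for all $q$. By Väliaho's theorem [16], the sufficient matrices are those that are $P_*(\kappa)$ for some finite $\kappa$.

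A solution $z=(x,s)$ is *maximal* if no solution has a support that properly contains the support of $z$. A convex solution set has only one maximal support, and then the maximal solutions are the usual maximally complementary solutions.

Interior point methods approach such solutions for monotone problems [8] and for sufficient ones [10, 13]. Exact termination for linear optimization is due to Ye [18] and Mehrotra and Ye [12]. Illés, Peng, Roos and Terlaky [9] showed that a well-centered point of a $P_*(\kappa)$ problem with a small gap can be rounded to a maximally complementary solution in $\mathcal O(n^3)$ operations. Recently, E.-Nagy and Végh [7] bounded the least admissible $\kappa$ exponentially in the input length, and Ma, Végh and Vladu [11] improved the dependence of the iteration count on $\kappa$. These bounds require both halves of sufficiency.

In [9], column sufficiency is what defines the optimal partition, while row sufficiency enters only through the finiteness of $\kappa$. This raises a question: *which half of sufficiency makes it possible to round an interior point to a maximal solution?*

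We show that row sufficiency is enough, provided that the weights of the path are chosen at random. For row sufficient $M$ we prove the following, the last two statements under the assumption that a strictly feasible point exists.

- Maximality of a solution is equivalent to a rank condition together with the feasibility of one linear system (Theorem 3.1).
- The maximal supports are exactly those that occur with positive probability at the limit of a randomly weighted path (Theorem 4.1). There can be exponentially many of them.
- One sorting and one Gaussian elimination round an accurate approximation of a randomly weighted center to a maximal solution, with high probability. For integral data, polynomially many bits of accuracy suffice (Theorems 5.1 and 5.2).

We know of no earlier result that guarantees maximality, either of path limits or of rounded points, for this class. Several of our tools have precedents. Separating variables at large gaps follows Vavasis and Ye [17], and averaging by means of Bézout's theorem follows Dedieu, Malajovich and Shub [6]. Lemma 2.2 is a close relative of the theorem of Adler, Cottle and Verma [1] that row sufficient matrices belong to Eaves' class $L$.

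Section 2 contains preliminaries. In Section 3 we characterize maximal solutions and introduce a local condition number that takes the place of $\kappa$. Section 4 identifies optimal partitions from weighted centers, and Section 5 presents the rounding procedure. Section 6 examines the assumptions, and Section 7 concludes.

We write $E$ for the identity matrix and $e$ for the all-one vector. Products, quotients and logarithms of vectors are coordinatewise, and logarithms are natural. The norm $\|\cdot\|$ is the maximum norm. Index sets as subscripts denote subvectors and submatrices.

## 2 Preliminaries

Put $A=(-M,\ E)$ and $W=\ker A$, and let

$$\Gamma=\{z=(x,s)\ge0:\ Az=q\},\qquad \Gamma^0=\{z\in\Gamma:\ z>0\},\qquad p(z)=xs .$$

We fix a number $\Delta\ge1$ such that, for every basis of $A$, all entries of the tableau and of the basic solution have absolute value at most $\Delta$, and all nonzero entries of the basic solution have absolute value at least $1/\Delta$. For integral data, Cramer's rule allows us to take any upper bound on the absolute subdeterminants of $(A,\ q)$. Thus $\log\Delta$ can be taken polynomial in the input length.

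The coordinates $x_i$ and $s_i$ of $z$ are *partners*. We write $k'$ for the partner of coordinate $k$, and $S'$ for the set of partners of a set $S$. A set $S$ is *complementary* if $S\cap S'=\emptyset$, and a vector is complementary if its support is. The same terms apply in any space $\mathbb R^{2t}$ with paired coordinates.

Call a subspace $U\subseteq\mathbb R^{2t}$ *row sufficient* if

$$y\in U^\perp,\quad y_ky_{k'}\ge0\ \text{ for all }k\qquad\Longrightarrow\qquad y_ky_{k'}=0\ \text{ for all }k. \tag{1}$$

Since $W^\perp=\{(-M^Ty,y):y\in\mathbb R^n\}$, the space $W$ is row sufficient exactly when $M$ is. For a vector $a>0$ and a complementary set $S$, define

$$D_a=\{u:\ u_k/a_k+u_{k'}/a_{k'}=0\ \text{ for all }k\},\qquad U(S)=\{u_H:\ u\in U,\ u_{S'}=0\}.$$

Here and below, $H$ denotes the set of coordinates outside $S\cup S'$.

**Lemma 2.1** *Let $U\subseteq\mathbb R^{2t}$ be row sufficient, $a>0$, and $S$ complementary.*

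*(i) $U+D_a=\mathbb R^{2t}$. Hence $\dim U\ge t$, and $U\cap D_a=\{0\}$ if $\dim U=t$.*

*(ii) $U(S)$ is row sufficient.*

*(iii) If $\dim U=t$, then $U(S)$ contains a row sufficient subspace of dimension $t-|S|$.*

**Proof:** (i) A vector $y\in D_a^\perp$ satisfies $a_ky_k=a_{k'}y_{k'}$ for all $k$. If it also lies in $U^\perp$, it is zero by (1). The remaining claims follow from $\dim D_a=t$.

(ii) The orthogonal complement of $U(S)$ is $\{y_H: y\in U^\perp,\ y_S=0\}$, which inherits (1).

(iii) The operation $U\mapsto U(S)$ preserves inclusions and can be performed one coordinate at a time. So it suffices to treat $S=\{k\}$. If $u_{k'}$ does not vanish identically on $U$, then $\dim U(\{k\})\le t-1$, and (i) and (ii) give the claim.

Otherwise $u_k$ does not vanish identically on $U$, since the sum of the unit vectors of $k$ and $k'$ would violate (1). By the first case, $U(\{k'\})$ is row sufficient of dimension $t-1$. It is contained in $U(\{k\})$, which is now the projection of all of $U$. □

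**Lemma 2.2** *Let $M$ be row sufficient, and let $v\in W$ be nonzero and complementary, with support $S$. Then no $u\in W$ satisfies $v_ku_{k'}>0$ for all $k\in S$.*

**Proof:** Suppose that $u$ does. By Lemma 2.1, $W(S)+D_e=\mathbb R^H$. After subtracting from $u$ a vector of $W$ that vanishes on $S'$, we may therefore assume that $u_k=-u_{k'}$ on $H$.

For large $c$, the vector $\tilde u=u-cv$ has $\tilde u_k\tilde u_{k'}<0$ for $k\in S$, and it agrees with $u$ on $H$. Put $a_k=|\tilde u_k|$ where this is nonzero, and $a_k=1$ elsewhere. Then $0\ne\tilde u\in W\cap D_a$, contrary to Lemma 2.1(i). □

We can now establish the existence of weighted centers. The passage from boundedness to existence is the standard one [10].

**Lemma 2.3** *Let $M$ be row sufficient and $\Gamma^0\neq\emptyset$. Then every set $\{z\in\Gamma: p(z)\le\beta e\}$ is bounded, and $p$ is a diffeomorphism from $\Gamma^0$ onto the positive orthant of $\mathbb R^n$. Every solution $z$ of (LCP) satisfies $\|z\|\le\Delta$.*

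**Proof:** Fix $z^0\in\Gamma^0$. If one of these sets is unbounded, it contains a sequence $z^j$ whose coordinates in some nonempty set $S$ tend to infinity, while the others stay bounded. Then $z^j_{S'}\to0$, so $S$ is complementary.

Choose a bounded sequence $u^j\in W$ that agrees with $z^0-z^j$ outside $S$. This is possible because the projection of $W$ that deletes the coordinates in $S$ has a linear right inverse on its image. The vector $v^j=u^j-z^0+z^j\in W$ vanishes outside $S$. For large $j$ we have $v^j_S>0$ and $u^j_{S'}>0$, contradicting Lemma 2.2.

Hence $p$ is a proper map from $\Gamma^0$ to the positive orthant. Its derivative at $z$ has kernel $W\cap D_z=\{0\}$. Its image is therefore open and closed, so $p$ is onto. If $p(z)=p(\tilde z)$, then $z-\tilde z\in W\cap D_{z+\tilde z}$, so $p$ is injective.

Finally, the zero coordinates of a solution define a face of $\Gamma$ that consists of solutions. This face is bounded, so it is a convex hull of basic solutions. □

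For $w>0$, let $z(w)$ be the point of $\Gamma^0$ with $p(z(w))=w$. The *weighted central path* is $\mu\mapsto z(\mu w)$, and $w=e$ gives the central path. On $(0,1]$ this function is bounded and semialgebraic. Its Puiseux expansion (see [3]) shows that there are a solution $z^*(w)$ and an exponent $\gamma>0$, depending on $w$, with

$$\|z(\mu w)-z^*(w)\|=\mathcal O(\mu^\gamma)\qquad(\mu\downarrow0). \tag{2}$$

## 3 The optimal partitions and a condition number

In Sections 3–5 the matrix $M$ is row sufficient.

### 3.1 Optimal partitions

A solution $z=(x,s)$ determines the sets

$$B=\{i:x_i>0\},\qquad N=\{i:s_i>0\},\qquad T=\{i:x_i=s_i=0\}.$$

We call $(B,N,T)$ an *optimal partition* if $z$ is maximal. To recognize optimal partitions we need two existence statements. The first, with its proof, is from [5].

**Lemma 3.1** *Let $U\subseteq\mathbb R^{2t}$ be row sufficient, with $t\ge1$.*

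*(i) If a translate of $U$ contains a nonnegative vector, it contains a nonnegative complementary vector.*

*(ii) If $U$ contains no positive vector, it contains a nonzero nonnegative complementary vector.*

**Proof:** Let $f(z)=\frac12\sum_kz_kz_{k'}$. By the Frank–Wolfe theorem, $f$ attains its minimum on every nonempty polyhedron in the nonnegative orthant.

(i) Let $z$ minimize $f$ over the nonnegative vectors of the translate. The optimality conditions give $g\in U^\perp$ and $r\ge0$ with $rz=0$ and $g_k=z_{k'}-r_k$. Then

$$g_kg_{k'}=z_kz_{k'}+r_kr_{k'}\ge0. \tag{3}$$

By (1) these products vanish, so $z$ is complementary.

(ii) By Tucker's theorem [15], there are nonnegative vectors $v\in U$ and $y\in U^\perp$ with $v+y>0$. The support $Y$ of $y$ is nonempty by hypothesis and complementary by (1). Hence $v_{Y'}>0$, and we may minimize $f$ over

$$\Big\{z\in U:\ z\ge0,\ \sum_{k\in Y'}z_k=1\Big\}.$$

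Let $z$ be a minimizer. It is orthogonal to $y$, so $z_Y=0$. The optimality conditions give $g\in U^\perp$, a scalar $\omega$, and $r\ge0$ with $rz=0$, such that

$$g_k=z_{k'}-r_k-\omega\quad(k\in Y'),\qquad g_k=z_{k'}-r_k\quad(k\notin Y').$$

From $g^Tz=0$ we get $\omega=2f(z)$. Suppose that $\omega>0$. Then $g_{Y'}<0$, so for large $c$ the vector $g-cy\in U^\perp$ is negative on $Y\cup Y'$. On all other pairs it equals $g$ and satisfies (3). This contradicts (1). Hence $f(z)=0$. □

**Theorem 3.1** *Let $M$ be row sufficient, and let $z$ be a solution with support $S$ and partition $(B,N,T)$. Then $z$ is maximal if and only if $W(S)$ has dimension $|T|$ and contains a positive vector. Equivalently, $z$ is maximal if and only if*

$$\operatorname{rank}M_{B,\,B\cup T}=\operatorname{rank}M_{B\cup T,\,B}$$

*and there is a vector $u$ with*

$$u_N=0,\qquad (Mu)_B=0,\qquad u_T>0,\qquad (Mu)_T>0 .$$

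*In particular, for rational data maximality can be tested in polynomial time.*

**Proof:** If $T=\emptyset$, then $z$ is maximal and the conditions hold trivially. Let $t=|T|\ge1$ and $V=W(S)$. We first show that $z$ is maximal if and only if

$$V\text{ contains no nonzero nonnegative complementary vector.} \tag{4}$$

If $\tilde z$ is a solution whose support properly contains $S$, then $(\tilde z-z)_H$ violates (4). Conversely, let $v\in W$ with $v_{S'}=0$ be such that $v_H$ violates (4). Then $z+\epsilon v$ is a solution with larger support for small $\epsilon>0$.

Assume (4). By Lemma 2.1(iii), $V$ contains a row sufficient subspace $V_0$ of dimension $t$. By Lemma 3.1(ii), $V_0$ contains a positive vector, so each of its translates contains a nonnegative vector. If some $d\in V$ were outside $V_0$, then Lemma 3.1(i) applied to $d+V_0$ would contradict (4). Hence $V=V_0$, as required.

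Conversely, let $V$ have dimension $t$ and contain a positive vector. Write a basis of $V$ as the columns of a $2t\times t$ matrix. Since $V\cap D_e=\{0\}$, adding partner rows gives a nonsingular $t\times t$ matrix. By multilinearity of the determinant, some choice of one row from each pair is nonsingular too. After interchanging some partners, we thus have

$$V=\{(u,\hat Mu):u\in\mathbb R^t\}$$

for a row sufficient matrix $\hat M$. The principal minors of such a matrix are nonnegative [5]. By Lemma 3.1(i), the LCP with matrix $\hat M$ is solvable for every right-hand side. Aganagić and Cottle [2] proved that, for a matrix with these two properties, the LCP with right-hand side zero has only the zero solution. This is (4).

For the matrix form, note that $V$ is the image of $\{u:u_N=0,\ (Mu)_B=0\}$ under $u\mapsto(u_T,(Mu)_T)$. Subtracting the dimension of the kernel gives

$$\dim V=\big(|B|+|T|-\operatorname{rank}M_{B,\,B\cup T}\big)-\big(|B|-\operatorname{rank}M_{B\cup T,\,B}\big).\qquad\square$$

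### 3.2 A local condition number

From here to the end of Section 5 we also assume $\Gamma^0\ne\emptyset$. For $z\in\Gamma^0$ we use the centrality measure $\delta_c(z)=\max p(z)/\min p(z)$, as in [9], and the condition number

$$\lambda(z):=\max\big\{\|u/z\|:\ u\in W,\ \ |u_k/z_k+u_{k'}/z_{k'}|\le1\ \text{ for all }k\big\}.$$

It is finite by Lemma 2.1(i). To first order, a displacement $u$ changes $\log z$ by $u/z$, and it changes $\log p(z)$ by the sums in this definition. Therefore

$$\lambda(z(w))=\max_k\sum_{j=1}^n\left|\frac{\partial\log z_k(w)}{\partial\log w_j}\right|. \tag{5}$$

The next lemma lets us pass from exact to approximate centers.

**Lemma 3.2** *Let $\Lambda\ge1$ and $z,\tilde z\in\Gamma^0$. If $\lambda(z)\le\Lambda/2$ and $\|\log(p(\tilde z)/p(z))\|\le1/(10\Lambda^2)$, then $\lambda(\tilde z)\le\Lambda$.*

**Proof:** First consider any $\zeta\in\Gamma^0$ with

$$\|\log(\zeta/z)\|\le\frac1{8\Lambda}. \tag{6}$$

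Then $\|\zeta/z-e\|\le1/(4\Lambda)$. Let $u$ attain the maximum $m=\lambda(\zeta)$. We have $\|u/z-u/\zeta\|\le m/(4\Lambda)$, and so

$$\frac34m\le\|u/z\|\le\frac\Lambda2\Big(1+\frac m{2\Lambda}\Big).$$

Thus (6) implies $\lambda(\zeta)\le\Lambda$.

Now move $\log w$ linearly from $\log p(z)$ to $\log p(\tilde z)$ in unit time. As long as $\zeta=z(w)$ satisfies (6), formula (5) bounds the speed of $\log\zeta$ by $1/(10\Lambda)$. Hence equality in (6) is never reached, and (6) holds for $\tilde z$. □

## 4 Optimal partition identification from weighted centers

### 4.1 Finding an optimal partition from a gap

Let $z\in\Gamma^0$. Order its coordinates from largest to smallest, breaking ties arbitrarily. Scan the columns of $A$ in this order, and declare a column basic if it is not in the span of the earlier ones. Let $J$ be the set of the $n$ nonbasic coordinates, and let $\bar z$ be the basic solution.

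For $j\in J$, let $C^j$ be the vector of $W$ that equals $1$ at $j$ and vanishes on $J\setminus\{j\}$. These vectors form a basis of $W$. Each nonbasic column is a combination of earlier basic columns, so

$$z=\bar z+\sum_{j\in J}z_jC^j,\qquad \|C^j\|\le\Delta,\qquad C^j_k=0\ \text{ whenever }z_k<z_j. \tag{7}$$

It follows that $|\bar z_k|\le(1+n\Delta)z_k\le2n\Delta z_k$. By the choice of $\Delta$,

$$\bar z_k=0\quad\text{whenever}\quad z_k<\frac1{2n\Delta^2}. \tag{8}$$

For a set $S$ of coordinates, define the rounded point

$$z^S:=z-\sum_{j\in J\setminus S}z_jC^j=\bar z+\sum_{j\in J\cap S}z_jC^j. \tag{9}$$

**Lemma 4.1** *Let $z\in\Gamma^0$, $\beta=\max p(z)$, $R>n\Delta$, and $\sqrt\beta\le\theta<1/(2n\Delta^2)$. Suppose that no coordinate of $z$ lies in the open interval $(\theta,R\theta)$, and put $S=\{k:z_k\ge R\theta\}$.*

*(i) The point $z^S$ is a solution with support $S$, and $\|z-z^S\|<1/2$.*

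*(ii) If $R>n\Delta\max\{\delta_c(z),\lambda(z)\}$, then $z^S$ is maximal.*

**Proof:** (i) The coordinates in $S'$ are at most $\beta/(R\theta)<\theta$, so $S$ is complementary. By (7), (8) and the second expression in (9), $z^S$ vanishes outside $S$. The first expression gives $Az^S=q$ and

$$\|z-z^S\|\le n\Delta\theta<\min\{R\theta,\ 1/2\}.$$

Hence $z^S$ is positive on $S$.

(ii) We verify the two conditions of Theorem 3.1. Let $\alpha=\min p(z)$ and $t=n-|S|$. The coordinates in $H$ lie in $[\alpha/\theta,\theta]$. Those in $S'$ are at most

$$\frac{\beta}{R\theta}<\frac{\alpha}{n\Delta\theta}. \tag{10}$$

By (7), the vectors $C^j$ with $j\in J\cap H$ vanish on $S'$, and those with $j\in J\cap S$ vanish on $H\cup S'$. Consequently the restrictions $C^j_H$, $j\in J\cap H$, form a basis of $W(S)$.

Put $b=\sum_{j\in J\cap H}z_jC^j$. For $k\in H$, relations (7), (8) and (10) give

$$b_k=z_k-\sum_{j\in J\cap S'}z_jC^j_k\ \ge\ \frac\alpha\theta-n\Delta\frac{\beta}{R\theta}\ >0 .$$

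So $W(S)$ contains a positive vector.

By Lemma 2.1, $\dim W(S)\ge t$. Suppose that the inequality is strict, that is, $|J\cap H|>t$. Then some nonzero $u=\sum_{j\in J\cap H}u_jC^j$ satisfies the $t$ equations

$$u_k/z_k+u_{k'}/z_{k'}=0\qquad(k\in H).$$

Scale it so that $\max_{j\in J\cap H}|u_j|/z_j=1$. For $k\in S$ we then have $u_{k'}=0$ and $|u_k|/z_k\le n\Delta/R$. The definition of $\lambda$ yields

$$1\le\|u/z\|\le\lambda(z)\,n\Delta/R<1,$$

a contradiction. □

A gap of the required kind always exists when the products are small.

**Lemma 4.2** *Let $z\in\Gamma^0$, $R\ge2n\Delta$ and $\max p(z)\le R^{-(2n+4)}$. Then some $\theta$ satisfies the hypotheses of Lemma 4.1(i).*

**Proof:** Let $\beta=\max p(z)$. At most $n$ coordinates exceed $\sqrt\beta$. So one of the $n+1$ disjoint intervals $(R^i\sqrt\beta,R^{i+1}\sqrt\beta)$, $0\le i\le n$, contains no coordinate. Its left endpoint is at most $R^{-2}<1/(2n\Delta^2)$. □

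### 4.2 The condition number for random weights

Lemma 4.1 requires a gap that is large compared with $\lambda$. The available gap grows like a power of $1/\mu$. We now show that the mean of $\lambda$ grows at most logarithmically.

**Lemma 4.3** *Let $w$ be uniformly distributed in $[1,2]^n$, and let $0<2\mu\le(2n\Delta)^{-(2n+4)}$. Then*

$$\mathbb E\,\lambda(z(\mu w))\le n^22^{n+1}\log\frac{4\Delta^2}{\mu}.$$

**Proof:** By Lemmas 4.2, 4.1(i) and 2.3, every coordinate of $z(\mu w)$ is at most $2\Delta$. Every coordinate is therefore at least $\mu/(2\Delta)$. Thus each $\log z_k(\mu w)$ stays in a fixed interval of length $\ell=\log(4\Delta^2/\mu)$.

Fix $k$, $j$ and all weights other than $w_j$. Let $\phi(w_j)=\log z_k(\mu w)$. A value of $w_j$ with $\phi(w_j)=c$ and $\phi'(w_j)\ne0$ gives a solution $x$ of the system

$$x_i(Mx+q)_i=\mu w_i\quad(i\ne j),\qquad (x,Mx+q)_k=\exp(c).$$

This solution is nonsingular. Indeed, by Lemma 2.3 the derivatives of the first $n-1$ equations have a one-dimensional common kernel, spanned by $\partial x/\partial w_j$. The derivative of the last equation does not vanish on this vector.

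By Bézout's theorem, $n-1$ quadratic equations and one linear equation in $n$ unknowns have at most $2^{n-1}$ nonsingular solutions. Distinct values of $w_j$ give distinct $x$. So $\phi$ takes each value at most $2^{n-1}$ times with nonzero derivative, and a change of variables gives

$$\int_1^2w_j\,|\phi'(w_j)|\,dw_j\le2\cdot2^{n-1}\ell .$$

Now average over the other weights, sum over the $2n^2$ pairs $(k,j)$, and use (5). □

### 4.3 The limits of the weighted paths

**Theorem 4.1** *Let $M$ be row sufficient and $\Gamma^0\ne\emptyset$.*

*(i) For almost every $w>0$, the limit $z^*(w)$ is a maximal solution.*

*(ii) Every maximal solution $z$ equals $z^*(w^0)$ for some $w^0>0$ such that $z^*(w)$ has the same support as $z$ for all $w$ near $w^0$.*

**Proof:** (i) Scaling the rows of $(M,q)$ by positive numbers preserves row sufficiency and supports, and it scales the weights by the same numbers. Countably many such scalings of $[1,2]^n$ cover the positive orthant, so it suffices to treat $w\in[1,2]^n$.

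By Lemma 4.3, a tail of the series $\sum_m m^{-3}\lambda(z(2^{-m}w))$ has finite expectation. Hence $\lambda(z(2^{-m}w))=\mathcal O(m^3)$ for almost every $w$. Fix such a $w$, and let $S$ be the support of $z^*(w)$.

By (2), there are constants $\sigma>0$, $c\ge\sqrt2$ and $0<\gamma\le1/2$ with the following property. For large $m$, the coordinates of $z(2^{-m}w)$ in $S$ are at least $\sigma$, and the others are at most $\theta=c2^{-\gamma m}$. The ratio $R=\sigma/\theta$ grows exponentially in $m$, while $\delta_c\le2$. So Lemma 4.1(ii) applies for large $m$, and $S$ is a maximal support.

(ii) Let $S$ be the support of $z$. Let $W_0$ consist of the vectors of $W$ that vanish outside $S$, and $W_1$ of those that vanish on $S'$. Choose subspaces $U_1,U_2$ with $W_1=W_0\oplus U_1$ and $W=W_1\oplus U_2$. Restriction to $H$ maps $U_1$ isomorphically onto $W(S)$, and restriction to $S'$ is injective on $U_2$.

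By Theorem 3.1, some $b^0\in U_1$ has $b^0_H>0$. Take $z^0\in\Gamma^0$ and let $c^0$ be the $U_2$-component of $z^0-z$, so that $c^0_{S'}>0$. For $(a,b,c)\in(z+W_0)\times U_1\times U_2$, the map

$$\Phi(\rho;a,b,c)=\rho^{-2}\,p(a+\rho b+\rho^2c)$$

extends to a polynomial in all its arguments. At $\rho=0$ its entries are $a_kc_{k'}$ for $k\in S$, and $b_kb_{k'}$ for the pairs in $H$. Put $w^0=\Phi(0;z,b^0,c^0)>0$.

Let $(\dot a,\dot b,\dot c)$ lie in the kernel of the derivative with respect to $(a,b,c)$ at this point. Then $\dot b_H\in W(S)\cap D_{b^0_H}$, so $\dot b=0$ by Theorem 3.1 and Lemma 2.1. Moreover,

$$\dot a_kc^0_{k'}+z_k\dot c_{k'}=0\qquad(k\in S).$$

If $\dot a\ne0$, then $v=\dot a$ and $u=-\dot c$ contradict Lemma 2.2. So $\dot a=0$, and then $\dot c=0$.

The implicit function theorem now gives a continuous solution $(a,b,c)(\rho,w)$ of $\Phi=w$ near $(0,w^0)$. For small $\rho>0$ the point $a+\rho b+\rho^2c$ is positive, so it equals $z(\rho^2w)$. Hence $z^*(w)=a(0,w)$. This vector has support $S$, and it equals $z$ for $w=w^0$. □

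## 5 Rounding to a maximal solution

### 5.1 Rounding procedure

The input consists of $M$, $q$ and a point $z\in\Gamma^0$. The procedure uses no bound on $\Delta$ or $\lambda$, and it does not need to know the weights.

1. Sort the coordinates of $z$, and compute $J$ and the vectors $C^j$ of Section 4.1 by Gaussian elimination.
2. For $m=0,\dots,n$, let $S_m$ consist of the first $m$ coordinates in this order, and compute $z^{S_m}$ from (9). Accept $m$ if $z^{S_m}$ is a solution with support $S_m$.
3. Return $z^{S_m}$ for the largest accepted $m$. If none is accepted, report failure.

This takes $\mathcal O(n^3)$ arithmetic operations and comparisons. For rational input all numbers have polynomial size, so the procedure is strongly polynomial.

**Theorem 5.1** *Let $M$ be row sufficient and $z\in\Gamma^0$. If*

$$\max\{\delta_c(z),\lambda(z)\}\le\Lambda\qquad\text{and}\qquad\max p(z)\le(2n\Delta\Lambda)^{-(2n+4)},$$

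*then the procedure returns a maximal solution.*

**Proof:** Apply Lemmas 4.2 and 4.1 with $R=2n\Delta\Lambda$. The resulting set $S$ equals $S_m$ for some $m\le n$, and $z^S$ is a maximal solution with support $S$. So $m$ is accepted. By maximality, no larger value is accepted. □

### 5.2 The accuracy needed with random weights

We now remove the hypothesis on $\lambda$, which gives our main result.

**Theorem 5.2** *Let $M$ be row sufficient, $\Gamma^0\ne\emptyset$ and $0<\varepsilon<1$. Choose*

$$\Lambda\ge\frac{2^{2n+11}n^7\Delta}{\varepsilon^2},\qquad \mu=\frac14(2n\Delta\Lambda)^{-(2n+4)},\qquad\eta=\frac1{10\Lambda^2},$$

*and draw $w$ uniformly from $[1,2]^n$. With probability at least $1-\varepsilon$, the procedure returns a maximal solution from every $z=(x,s)\in\Gamma^0$ with*

$$\Big\|\log\frac{xs}{\mu w}\Big\|\le\eta. \tag{11}$$

**Proof:** We have

$$\log\frac{4\Delta^2}{\mu}\le(2n+6)\log(2n\Delta\Lambda)\le8n\sqrt{2n\Delta\Lambda}.$$

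Lemma 4.3 and Markov's inequality give

$$\Pr\big[\lambda(z(\mu w))>\Lambda/2\big]\le n^32^{n+5}\sqrt{2n\Delta/\Lambda}\le\varepsilon .$$

Outside this event, Lemma 3.2 gives $\lambda(z)\le\Lambda$ for every $z$ satisfying (11). Such a point also has $\delta_c(z)\le4\le\Lambda$ and $\max p(z)\le4\mu$. So Theorem 5.1 applies. □

For the smallest permitted $\Lambda$,

$$\log\frac1\mu=\mathcal O\Big(n\Big(n+\log\frac\Delta\varepsilon\Big)\Big),\qquad \log\frac1\eta=\mathcal O\Big(n+\log\frac\Delta\varepsilon\Big).$$

For integral data, both are polynomial in the input length and $\log(1/\varepsilon)$. Polynomially many random bits also suffice: truncate $w$ with error at most $\eta/2$, and impose (11) for the truncated weights with tolerance $\eta/2$. Finally, Theorem 3.1 checks in polynomial time whether the output is maximal, so an unlucky draw is detected.

## 6 The role of the assumptions

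### 6.1 Column sufficiency does not suffice

**Example 6.1** Let

$$s_1=x_2+x_3,\qquad s_2=1-x_1,\qquad s_3=x_3 .$$

If $u(Mu)\le0$, then $u_3=0$, and the two remaining products are $\pm u_1u_2$. Hence $M$ is column sufficient. The problem is strictly feasible, and its solutions are given by $x_2=x_3=0$ and $0\le x_1\le1$.

For every $w>0$, the equations $xs=\mu w$ have a unique positive solution. It has $x_3=\sqrt{\mu w_3}$ and $x_2=\mu w_2/(1-x_1)$, where $x_1\in(0,1)$ is determined by $x_1(x_2+x_3)=\mu w_1$. Thus $x_1\le\mu w_1/x_3\to0$. Every weighted path converges to the solution $x=0$, which is not maximal. □

### 6.2 The unweighted central path does not suffice

The remaining row sufficient examples have the following form.

**Lemma 6.1** *If $K$ is skew-symmetric and $G$ is a $P$-matrix, then $M=\begin{pmatrix}K&0\\F&G\end{pmatrix}$ is row sufficient for every $F$.*

**Proof:** Let $u=(u^1,u^2)$ satisfy $u(M^Tu)\le0$. Then $u^2(G^Tu^2)\le0$, which forces $u^2=0$ because $G^T$ is a $P$-matrix [4]. The entries of $u^1(K^Tu^1)$ are then nonpositive and sum to zero. □

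We build $K$ from *inputs*. An input is a pair of variables $y,v$ whose slacks are $v$ and $1-y$, respectively. In a solution, $v=0$ and $y\in[0,1]$ is arbitrary. On a path that gives these two variables the weights $w_1,w_2$, we have

$$v=\mu(w_1+w_2),\qquad y=\frac{w_1}{w_1+w_2}. \tag{12}$$

**Theorem 6.1** *Given a rational LCP with a $P$-matrix $G$ and right-hand side $d\neq0$, one can construct in polynomial time a strictly feasible row sufficient LCP with the following properties. Its central path is*

$$x(\mu)=\big(\tfrac12,\ 2\mu,\ \sqrt\mu\,e\big),\qquad s(\mu)=\big(2\mu,\ \tfrac12,\ \sqrt\mu\,e\big),$$

*and each of its maximal solutions yields, in polynomial time, a solution of the given LCP.*

**Proof:** For a $P$-matrix there is a vector $\xi>0$ with $G\xi>0$ [4], and linear optimization finds one. After scaling rows and columns, we may assume $Ge=e$. Take one input $(y,v)$ and two blocks

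$$s^+=Gx^++(2y-1)d,\qquad s^-=Gx^--(2y-1)d .$$

Lemma 6.1 gives row sufficiency, and substitution verifies the formula for the path.

Each $y\in[0,1]$ extends to exactly one solution. For $y=1/2$ all variables and slacks of the two blocks vanish. For $y=3/4$ the support is strictly larger, because $d\ne0$. So a maximal solution has $y\ne1/2$. Then either $x^+/(2y-1)$ or $x^-/(1-2y)$, whichever has a positive denominator, solves the given LCP. □

This path is the same for all $(G,d)$ of a given size. Hence a polynomial time procedure that rounds unweighted centers of row sufficient problems to maximal solutions, at any polynomial precision, would solve every $P$-matrix LCP in polynomial time.

### 6.3 Maximal and maximum supports

A *gate* is a variable $x_j$ with slack $s_j=x_j-g_j$, where the argument $g_j$ is an affine function of the inputs and of earlier gate variables. In a solution, $x_j=\max\{g_j,0\}$. Thus $|g_j|=2x_j-g_j$ is available to later gates.

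Gates contribute a unit lower triangular block, so a problem made of inputs and gates is row sufficient by Lemma 6.1. It is strictly feasible: take $y=1/2$ and $v=1$ in each input, and choose the gate variables large, one after another. A solution is strictly complementary, meaning $x+s>0$, exactly when every input has $0<y<1$ and every argument $g_j$ is nonzero.

**Example 6.2** Take one input and $m\ge1$ gates with $g_1=2y-1$ and $g_{j+1}=2|g_j|-1$. This folding construction is familiar from neural networks [14]. Here $g_j=0$ exactly when $y$ is an odd multiple of $2^{-j}$.

The solution depends continuously on $y$, so it is maximal exactly when $2^my$ is not an integer. Solutions with a given support form a convex set, so the $2^m$ remaining intervals give $2^m=2^{n-2}$ different optimal partitions. By (12), the exceptional weights in Theorem 4.1(i) include $e$, and they come within $\mathcal O(2^{-n})$ of every point of $[1,2]^n$. □

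The last theorem shows that, unless P = NP, one cannot optimize over the optimal partitions in polynomial time, and that the test of Theorem 3.1 has no polynomial analogue for $P_0$-matrices (matrices with nonnegative principal minors). The reductions are in the spirit of the NP-completeness proof for $P_0$-matrix LCPs in [10].

**Theorem 6.2** *(i) For strictly feasible row sufficient LCPs with integral data, it is NP-hard to decide whether a strictly complementary solution exists. Hence it is NP-hard to find a solution whose support has maximum cardinality.*

*(ii) For LCPs with a $P_0$-matrix and integral data, it is coNP-hard to decide whether a given solution is maximal.*

**Proof:** We reduce from PARTITION, which asks, for positive integers $a_1,\dots,a_m$, whether $a^T\sigma=0$ for some $\sigma\in\{-1,1\}^m$.

(i) Take $m$ inputs and put $r=2y-e$. Introduce gates with the arguments $r_1,\dots,r_m$ and $a^Tr$. Add a gate with argument

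$$g=1-|a^Tr|-\sum_ia_i(1-|r_i|),$$

and a last gate with argument $\max\{g,0\}$. A strictly complementary solution has $g>0$ and all $r_i\neq0$. For $\sigma=\operatorname{sign}r$ this gives

$$|a^T\sigma|\le|a^Tr|+\sum_ia_i(1-|r_i|)<1,$$

so $a^T\sigma=0$. Conversely, if $a^T\sigma=0$, then every $r\in(-1,1)^m$ close to $\sigma$ with $a^Tr\ne0$ gives a strictly complementary solution.

(ii) Take variables $y_1,\dots,y_m$ whose slacks are identically zero, and put $r=y-e$. Introduce gates with the arguments $r_i$, $a^Tr$ and $|r_i|-|r_1|$. Add a last variable $x_0$ with slack

$$|a^Tr|+\sum_i\big||r_i|-|r_1|\big|.$$

The matrix is lower triangular with diagonal entries $0$ and $1$, so it is a $P_0$-matrix. Consider the solution with $y=e$, $x_0=1$ and all gate variables zero. A solution whose support properly contains its support has $r\ne0$ and $x_0>0$. The last slack then vanishes, so $\sigma=r/|r_1|$ solves PARTITION. Conversely, a solution $\sigma$ of PARTITION gives such a larger support with $r=\sigma/2$ and $x_0=1$. □

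## 7 Concluding remarks

For strictly feasible problems, rounding to a maximal solution requires neither a convex solution set nor a finite $\kappa$. Row sufficiency reduces maximality to a positivity condition and a dimension condition. A gap among the coordinates of a centered point supplies the first, and random weights supply the second.

Our results concern the rounding step and the accuracy that it needs. They give no polynomial bound on the work needed to reach a point satisfying (11), a task that includes solving $P$-matrix LCPs. The neighborhood (11) is also exponentially thin, whereas for sufficient matrices [9] allows any point with $\delta_c\le2$ and a small enough gap. We do not know whether suitable weights can be computed deterministically in polynomial time, or whether another distribution of weights permits a neighborhood of constant width.
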